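\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{mainthm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{coro}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assumption}[lem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ag}{Ag}

\title{On Learning Rates and Saddle Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
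\maketitle

\begin{abstract}
The time that stochastic gradient descent (SGD) needs to reach a global minimum is commonly described by an Eyring--Kramers law: an exponential in the inverse learning rate $1/s$, multiplied by a power of $s$. We show that this form is false in general and determine what replaces it. Our results concern the discrete algorithm, with nondegenerate noise that may be state-dependent and non-Gaussian, applied to an arbitrary real-analytic objective on a torus. No condition is placed on the critical points or on the optimal escape paths. We compute the logarithms of the global convergence time and of the stationary weights of the minima up to $o(s^{-1/2})$. The answer is a Freidlin--Wentzell formula in which a path also pays, per unit time, for the negative eigenvalues of the Hessian. It follows that the classical large deviation formula has error $O(s^{-1/2})$. When the strict saddles form Morse--Bott manifolds, the convergence time is $\exp(D/s+(K+o(1))/\sqrt s)$, where $K$ is built from Agmon distances along these manifolds. An explicit example with constant Gaussian noise has $K>0$. In a second example the new term makes SGD select the sharper of two global minima, while the Gibbs measure selects the flatter one.
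\end{abstract}

\section{Introduction}

Stochastic gradient descent is the standard method for fitting large nonconvex models. Given an unbiased estimate $G(x,\zeta)$ of the gradient of an objective $f$, it iterates
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-s\,G(x_k,\zeta_k),
\end{equation}
where the samples $\zeta_k$ are independent and identically distributed and $s>0$ is the learning rate. On a nonconvex objective, the learning rate decides how long the iterates stay in a bad basin and which basin they favor in the long run.

Shi, Su and Jordan \cite{SSJ} studied this dependence through the surrogate $\dd X=-\nabla f(X)\dd t+\sqrt s\,\dd W$. For a Morse function with several minima, the spectral theory of the associated Schr\"odinger operator gives the convergence rate $(\alpha+o(1))\e^{-2H_f/s}$, where $H_f$ is a barrier height. They left open how the long-time behavior and the stationary distribution of \eqref{eq:sgd} compare with those of the surrogate.

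Their formula rests on two idealizations. First, the noise is isotropic, which makes the dynamics reversible. Mini-batch noise is neither isotropic nor Gaussian. Second, the critical points are nondegenerate, whereas the losses of neural networks have whole lines of saddles \cite{FA}. Each idealization has been relaxed separately, and the resulting formulas keep the same shape: the logarithm of the time scale is $D/s+O(\log(1/s))$.

We remove both idealizations, and the shape changes. The following heuristic explains why. Suppose that the cheapest way out of a basin climbs onto a ridge of saddle points at one place and leaves it a distance $a$ away. The gradient vanishes on the ridge, so large deviation theory treats the passage as free. However, the iterates fall off the ridge at some rate $\Lambda$ in the time $t=ks$. If the noise along the ridge has variance $\sigma^2$, a passage of duration $t$ has probability about
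\[
\exp\Big(-\frac{a^2}{2\sigma^2st}-\Lambda t\Big),
\qquad\text{whose maximum over $t$ is}\qquad
\exp\Big(-\frac{a\sqrt{2\Lambda}}{\sigma\sqrt s}\Big).
\]
This factor is invisible at order $1/s$, yet smaller than every power of $s$.

\subsection{Overview of contributions}

Let $\cT(s)$ be the expected number of iterations needed to approach the global minimum value from the worst initial point.

\begin{enumerate}
\item \textbf{A formula for every analytic objective.} We prove that
\[
\log\cT(s)=D_s/s+o(s^{-1/2}),
\]
together with an analogous formula for the stationary distribution (Theorem~\ref{thm:main}). Here $D_s$ is a deterministic barrier. It is computed from the large deviation action plus $s$ times the integral of the negative part of the Hessian spectrum. The critical set may have arbitrary singularities, and the noise may have finite support. Since $D_s=D_0+O(\sqrt s)$, the Freidlin--Wentzell approximation $D_0/s$ always has error $O(s^{-1/2})$.

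\item \textbf{A geometric second-order term.} When the strict saddles form Morse--Bott manifolds, we obtain
\begin{equation}\label{eq:twoterm}
\log\cT(s)=\frac{D_0}{s}+\frac{K+o(1)}{\sqrt s},
\end{equation}
and express $K$ through a Riemannian metric on these manifolds (Theorem~\ref{thm:agmon}).

\item \textbf{Failure of the Eyring--Kramers form.} For a trigonometric polynomial in two variables, with constant Gaussian noise, we find $D_0=2$ and $K=\pi-3\sqrt3/4$. So the error $O(s^{-1/2})$ is optimal. We also show that the new term can decide between two global minima, against the preference of the Gibbs measure (Theorem~\ref{thm:example}).
\end{enumerate}

\subsection{Related work}

The exponential scale of rare transitions is the subject of Freidlin--Wentzell theory \cite{FW}. Azizian, Iutzeler, Malick and Mertikopoulos carried it over to SGD, for the stationary distribution \cite{AIMM24} and the global convergence time \cite{AIMM25}. These are the closest results to ours. They hold on $\R^d$, under different hypotheses on the noise, with error $o(1/s)$ in the exponent.

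For the reversible diffusion, the spectral gap on a compact manifold is within polynomial factors of its exponential scale for every smooth objective \cite{HKS}. Sharp prefactors are known for Morse functions \cite{BGK,HKN}, certain degenerate critical points \cite{BG,Del}, and Morse--Bott functions \cite{ABM}. Wang and Zhu treat singular analytic wells separated by a Morse saddle \cite{WZa}, and remark that an extension to SGD requires control of state-dependent noise. They also show that the slowly annealed diffusion selects the most singular global minima \cite{WZb}. For irreversible diffusions with nondegenerate saddles, a prefactor was derived formally in \cite{BR} and proved under structural assumptions in \cite{LS,NG}. The motion of SGD along a manifold of \emph{minima} is studied in \cite{LWA}.

Several ingredients have precedents. The sum of the unstable exponents is the classical escape rate from a hyperbolic equilibrium \cite{Kif}, and it governs vanishing viscosity selection for Hamilton--Jacobi equations \cite{AIPS}. A secondary Agmon distance at the square root of the semiclassical scale appears in the work of Helffer and Sj\"ostrand on Schr\"odinger operators whose wells are submanifolds \cite{HS}. Our term $K$ is an irreversible counterpart of it. The proofs use subsolutions for upper bounds, as in \cite{DW}, and relative entropy for lower bounds, as in \cite{DE}. To our knowledge, the term of order $s^{-1/2}$ has not been identified before for metastable transition times.

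\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:lr} draws a consequence for the choice of learning rate. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:geom} proves Theorems~\ref{thm:agmon} and~\ref{thm:example}. Section~\ref{sec:disc} discusses limitations. Two deterministic lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

The objective $f$ is a nonconstant real-analytic function on $\T^d=(\R/2\pi\mathbb Z)^d$, with minimum $f^\star$. We write $g=|\nabla f|$ and $A=\nabla^2f$. The letters $c,C$ denote positive constants independent of $s$. For a positive definite matrix $B$, let $|v|_B^2=v\cdot Bv$.

\begin{assumption}[Noise]\label{ass:noise}
We have $\E G(x,\zeta)=\nabla f(x)$. The function
\[
H(x,p)=\log\E\,\e^{-p\cdot G(x,\zeta)}
\]
is finite and smooth on $\T^d\times\R^d$. Finally, $\Prob(v\cdot G(x,\zeta)<0)>0$ for all $x$ and all $v\ne0$.
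\end{assumption}

This covers mini-batch gradients of a smooth finite sum, provided that at each point their convex hull contains the origin in its interior. It also covers the mini-batch gradients of any smooth finite sum once independent nondegenerate Gaussian noise is added.

Under Assumption~\ref{ass:noise}, all exponential moments of $|G|$ are bounded uniformly in $x$, the matrix $\nabla_p^2H$ is positive definite, and $\{H\le1\}$ is compact. The noise covariance is $\Sigma(x)=\nabla_p^2H(x,0)$. Let $L(x,v)=\sup_p\{p\cdot v-H(x,p)\}\ge0$. This function is smooth on the open set $\mathcal D=\{(x,\nabla_pH(x,p))\}$, whose fibers are convex, and
\begin{equation}\label{eq:L}
L(x,v)=\tfrac12|v+\nabla f(x)|^2_{\Sigma(x)^{-1}}+O(|v+\nabla f(x)|^3).
\end{equation}
For $(x,v)\in\mathcal D$, the exponential tilt that gives $-G(x,\zeta)$ the mean $v$ has relative entropy $L(x,v)$.

\begin{defn}[Penalized quasipotential]
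Let $\Lambda(x)$ be the sum of the absolute values of the negative eigenvalues of $A(x)$. For $s\ge0$, set
\[
V_s(x,y)=\inf\int_0^T\big[L(\gamma,\dot\gamma)+s\Lambda(\gamma)\big]\dd t,
\]
where the infimum is over all $T$ and all Lipschitz paths $\gamma$ from $x$ to $y$.
\end{defn}

Thus $V_0$ is the Freidlin--Wentzell quasipotential. We will mostly use a description that does not depend on the time parametrization. For a continuous function $E$ on $\T^d$, put
\[
F[E](x,v)=\max\{p\cdot v:H(x,p)\le E(x)\},\qquad
V[E](x,y)=\inf_\gamma\int F[E](\gamma,\dot\gamma)\dd t,
\]
and $\rho_E=(g^2+E_+)^{1/2}$. We call the last integral the \emph{$E$-cost} of $\gamma$.

\begin{lem}\label{lem:norm}
There is $\kappa\in(0,1)$ such that $H(x,\theta\nabla f)\le-\theta g^2/2$ for $0\le\theta\le\kappa$. Whenever $-\kappa g^2/4\le E'\le E\le1$,
\begin{gather}
\kappa\nabla f\cdot v+c\rho_E|v|\le F[E](x,v)\le C\rho_E|v|,\label{eq:F}\\
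0\le F[E](x,v)-F[E'](x,v)\le C(E-E')|v|/\rho_E,\label{eq:dF}
\end{gather}
with $0/0=0$. If $E>0$, every path can be reparametrized so that $\dot\gamma=\nabla_pH(\gamma,p)$ with $H(\gamma,p)=E$. Then $|\dot\gamma|\le C\rho_E$ and $F[E]=L+E$ along the path. Moreover, $V_s=V[s\Lambda]$ for small $s\ge0$.
\end{lem}

The proof is in Appendix~\ref{app:norm}. Next, let
\[
\cC=\{\nabla f=0\},\qquad \cS=\{\nabla f=0,\ \nabla^2f\succeq0\}=\cC\cap\{\Lambda=0\}.
\]
Points of $\cC\setminus\cS$ are called \emph{strict saddles}; they include the points with a negative definite Hessian. Analyticity enters only through the following facts.

\begin{lem}[\cite{BM,Loj}]\label{lem:loj}
There are $\beta\in(0,1)$ and $r_0>0$ with these properties.
\begin{enumerate}
\item[(a)] The sets $\cC$ and $\cS$ have finitely many components. Two points $x,y$ of a component are joined within it by a path of length at most $C|x-y|^\beta$.
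\item[(b)] If $g(x)\le r_0$, then $x$ is joined to a point $\hat x\in\cC$ by a path of length at most $Cg(x)^\beta$ on which $g\le g(x)$.
\end{enumerate}
\end{lem}

Part (a) holds for all compact subanalytic sets \cite[Section 6]{BM}. Part (b) is \L ojasiewicz's length estimate for the gradient flow of the analytic function $g^2$. We take $r_0$ so small that $\{g\le r\}$, for $r\le r_0$, splits into disjoint closed \emph{parts}, one near each component of $\cC$. The function $f$ is constant on each such component, and
\begin{equation}\label{eq:loj}
|f(x)-f(\hat x)|\le Cg(x)^{1+\beta}.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Convergence time and stationary distribution}

Let $\cS_1,\dots,\cS_m$ be the components of $\cS$, pick $a_i\in\cS_i$, and set $c_{ij}(s)=V_s(a_i,a_j)$. The choice of $a_i$ is irrelevant, because $F[s\Lambda]$ vanishes on $\cS$. For a nonempty $I\subset\{1,\dots,m\}$, an \emph{$I$-forest} assigns to each $i\notin I$ one arrow $i\to j$ in such a way that no cycle forms. Let
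\[
W_s(I)=\min_{I\text{-forests}}\ \sum_{i\to j}c_{ij}(s).
\]

We call $\cS_i$ a \emph{well} if it is a component of $\{f\le f(a_i)\}$. Its neighborhood $U_i$ is the component of $\{f<f(a_i)+\eta\}$ that contains it. Here $\eta>0$ is fixed, and so small that the corresponding neighborhood for $2\eta$ has no other critical points in its closure. Let $J$ index the wells made of global minimizers. For small $\eta$, the union of the $U_i$ with $i\in J$ is $\{f<f^\star+\eta\}$. Define
\[
\tau=\min\{k\ge0:f(x_k)<f^\star+\eta\},\qquad \cT(s)=\sup_x\E_x\tau,
\]
and
\[
D_s=W_s(J)-\min_{i\notin J}W_s(J\cup\{i\}),\qquad
w_i(s)=W_s(\{i\})-\min_jW_s(\{j\}).
\]
If $J$ contains every index, set $D_s=0$.

\begin{mainthm}\label{thm:main}
Let $f$ be real-analytic, and let Assumption~\ref{ass:noise} hold. As $s\to0$,
\[
\log\cT(s)=\frac{D_s}{s}+o(s^{-1/2}).
\]
For every well $\cS_i$ and any choice of stationary distributions $\pi_s$ of SGD,
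\[
\log\pi_s(U_i)=-\frac{w_i(s)}{s}+o(s^{-1/2}).
\]
Moreover, $0\le V_s-V_0\le C\sqrt s$. Hence both formulas hold with $D_0$ and $w_i(0)$ in place of $D_s$ and $w_i(s)$, with error $O(s^{-1/2})$.
\end{mainthm}

The states of this description are the components of $\cS$, rather than those of $\cC$ as in the classical theory. A connected critical set can no longer be collapsed to a point, because traveling through its strict saddles has a cost.

\subsection{The second-order term}

To evaluate this cost we impose a condition on the strict saddles. The wells remain arbitrary.

\begin{assumption}[Morse--Bott saddles]\label{ass:mb}
There is a finite set $\mathcal X\subset\cC\setminus\cS$ such that, near each point of $\cM=\cC\setminus(\cS\cup\mathcal X)$, the set $\cC$ is a smooth submanifold with tangent space $\ker A$.
\end{assumption}

For $x\in\cM$, let $\Pi$ be the orthogonal projection onto $\ker A(x)$, and regard $\Pi\Sigma\Pi$ as an invertible map of that space. For $v\in\ker A(x)$, define
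\begin{equation}\label{eq:agmon}
\|v\|_*=\big(2\Lambda\;v\cdot(\Pi\Sigma\Pi)^{-1}v\big)^{1/2}
=\max\big\{q\cdot v:\ q\in\ker A,\ \tfrac12|q|_\Sigma^2\le\Lambda\big\}.
\end{equation}
This is the Agmon metric of a Schr\"odinger operator on $\cM$ with diffusion matrix $\Pi\Sigma\Pi$ and potential $\Lambda$.

\begin{defn}
An \emph{instanton} from $a_i$ to $a_j$ is a Lipschitz path between them whose $0$-cost equals $V_0(a_i,a_j)$. Let $K_{ij}$ be the infimum, over these instantons, of
\[
\Ag(\gamma)=\int_{\{t:\,\gamma(t)\in\cM\}}\|\dot\gamma\|_*\,\dd t.
\]
\end{defn}

\begin{mainthm}\label{thm:agmon}
Suppose that Assumption~\ref{ass:mb} also holds. Then instantons exist, and
\[
c_{ij}(s)=c_{ij}(0)+K_{ij}\sqrt s+o(\sqrt s).
\]
Consequently \eqref{eq:twoterm} holds. The pair $(D_0,K)$ is obtained from the definition of $D_s$ by replacing $c_{ij}(s)$ with the pair $(c_{ij}(0),K_{ij})$ and taking minima lexicographically. The weights $w_i(s)$ expand in the same way.
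\end{mainthm}

Instantons need not be unique or nondegenerate. If the strict saddles are finite in number, then $K=0$.

\subsection{A two-dimensional example}\label{sec:example}

On $\T^2$, consider
\begin{equation}\label{eq:example}
f(x,y)=-b(x)^2\sin^2(y/2),\qquad G=\nabla f+\xi,\qquad \xi\sim\mathcal N\big(0,\operatorname{diag}(\tfrac14,1)\big).
\end{equation}
Here $b$ is even, positive and analytic. For some $\theta\in(0,\pi)$ it satisfies $b'<0$ on $(0,\theta)$, $b'>0$ on $(\theta,\pi)$ and $b''(\theta)>0$. The critical set consists of the minima $a_1=(0,\pi)$ and $a_2=(\pi,\pi)$, the saddles $(\pm\theta,\pi)$, and the ridge $\{y=0\}$. Since the noise is stronger vertically, climbing to the ridge can be cheaper than crossing the lower saddles.

\begin{mainthm}\label{thm:example}
Consider SGD with \eqref{eq:example}.
\begin{enumerate}
\item[(a)] For $b(x)=1-\cos x+\cos^2x$,
\[
\log\cT(s)=\frac2s+\Big(\pi-\frac{3\sqrt3}{4}+o(1)\Big)\frac1{\sqrt s}.
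\]
\item[(b)] There is a choice of $b$ for which $a_1$ and $a_2$ are both global minima, $a_1$ is degenerate and $a_2$ is nondegenerate, with the following property. The Gibbs measure $\mu_s\propto\e^{-2f/s}$ satisfies $\mu_s(U_1)\to1$, whereas $\pi_s(U_1)=\exp(-(K'+o(1))/\sqrt s)$ with $K'>0$.
\end{enumerate}
\end{mainthm}

In (b) the two minima have the same Freidlin--Wentzell weight, so the first-order theory does not distinguish them.

\section{How Large Must the Learning Rate Be?}\label{sec:lr}

The case for learning rate decay in \cite{SSJ} is that a first phase with a large rate finds the right basin, after which smaller rates reduce the residual error. Our results give, to second order, the smallest rate at which a first phase of $n$ iterations succeeds.

\begin{coro}
In the setting of Theorem~\ref{thm:agmon}, suppose that $D_0>0$. For $\alpha\in\R$, run $n$ iterations with
\[
s=\frac{D_0}{\log n-\alpha\sqrt{(\log n)/D_0}}.
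\]
As $n\to\infty$, the worst-case success probability $\inf_x\Prob_x(\tau\le n)$ tends to $1$ if $\alpha>K$, and to $0$ if $\alpha<K$.
\end{coro}

\begin{proof}
By \eqref{eq:twoterm}, $\log(\cT(s)/n)=(K-\alpha+o(1))\sqrt{(\log n)/D_0}$. Let $p=\inf_x\Prob_x(\tau\le n)$. Markov's inequality gives $p\ge1-\cT(s)/n$. The Markov property at multiples of $n$ gives $p\,\cT(s)\le n$.
\end{proof}

An Eyring--Kramers law would put the threshold at $\alpha=0$. When $K>0$, a phase tuned by that law is too short by a factor that exceeds every power of $\log n$.

\section{Proof of the General Formula}\label{sec:proof}

We bound transition probabilities from above using an energy slightly below $s\Lambda$, and from below using an energy slightly above it. Fix a small $\epsilon\in(0,\kappa/4)$, write $\ell=\log(1/s)$, and define
\[
\Theta=\min\{\epsilon g^2,s\ell\},\qquad
E^-=s(\Lambda-\epsilon)_+-\Theta,\qquad
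E^+=s(\Lambda+\epsilon)+\Theta.
\]
The symbol $\omega$ stands for any quantity with $\lim_{\epsilon\to0}\limsup_{s\to0}|\omega|=0$, uniformly in the points involved. All statements are for $s$ small, depending on $\epsilon$. By compactness, the set
\[
N=\{g\le\sqrt s\,\ell^2,\ \Lambda\le\sqrt\epsilon\}
\]
lies within distance $\omega$ of $\cS$. It therefore splits into disjoint closed sets $N_i\supset\cS_i$.

\begin{lem}\label{lem:paths}
The following hold, with constants independent of $\epsilon$.
\begin{enumerate}
\item[(a)] Let $E\in\{0,s\Lambda,E^-\}$, and let the $E$-cost of $\gamma$ be within $\sqrt s$ of the infimum for its endpoints. For $\sqrt s\le r'\le r$, the length of $\gamma$ in $\{r'\le g\le r\}$ is at most $C(r^\beta+\sqrt s/r')$.
\item[(b)] $V[E^-]\le V_s\le V[E^+]\le V[E^-]+\omega\sqrt s$, and $V_0\le V_s\le V_0+C\sqrt s$.
\item[(c)] $V_s(x,y)\le\omega\sqrt s$ for $x,y\in N_i$. If $\cS_i$ is a well, then $V_s(x,a_i)\le\omega\sqrt s$ for all $x$ within distance $\sqrt s$ of $U_i$.
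\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:paths}. In the rest of this section, constants may depend on $\epsilon$.

\subsection{The upper bound}

Call $\phi:\T^d\to\R$ a \emph{subsolution} if $\phi(y)-\phi(x)\le V[E^-](x,y)$ for all $x,y$. Such a function is Lipschitz, and almost everywhere it satisfies
\[
H(x,\nabla\phi)\le E^-,\qquad |\nabla\phi|\le C(g+\sqrt s).
\]
Conversely, a $C^1$ function satisfying the first inequality is a subsolution. Let $\chi$ be an even probability density that is the square of a smooth function supported in the unit ball. Put
\[
\tilde\phi(x)=\int\phi(x+\sqrt s z)\chi(z)\dd z,\qquad u=\e^{\tilde\phi/s},\qquad \tau_N=\min\{k\ge1:x_k\in N\}.
\]

\begin{prop}\label{prop:upper}
For every subsolution and every $x$, we have $\E_x\sum_{k=0}^{\tau_N}u(x_k)\le Cs^{-1}u(x)$.
\end{prop}

Let $P$ be the transition operator of SGD. The first of two lemmas shows that smoothing loses only $O(s)$ per step, even though $\phi$ is merely Lipschitz.

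\begin{lem}\label{lem:step}
There is $C_1$ such that $Pu\le\e^{C_1s-\Theta/2}u$. Suppose also that $g(x')\le R\sqrt s$, and lift the chain to $\R^d$. Then $q(x)=1+|x-x'|^2/s$ satisfies $P(uq)\le(1+C_Rs)uq$.
\end{lem}

\begin{proof}
Fix $x$. Let $p(z)=\nabla\phi(x+\sqrt sz)$, with mean $\bar p=\nabla\tilde\phi(x)$ and variance $\nu^2=\int|p-\bar p|^2\chi$. Taylor's formula gives
\[
H(x+\sqrt sz,p)\ge H(x,p)+\sqrt s\,z\cdot\nabla_xH(x,\bar p)-C\sqrt s\,|p-\bar p|-Cs.
\]
For $|z|\le1$ and $p=p(z)$, the left side is at most $E^-(x+\sqrt sz)\le Cs-\Theta(x)/2$. Integrate against $\chi$. The term linear in $z$ vanishes because $\chi$ is even, and $H(x,\cdot)$ is strongly convex on bounded sets. After absorbing $C\sqrt s\,\nu$ by Young's inequality, we get
\begin{equation}\label{eq:gain}
H(x,\bar p)+c\nu^2\le Cs-\Theta(x)/2.
\end{equation}

The gain $\nu^2$ pays for the second derivative. Indeed,
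\[
\nabla^2\tilde\phi(x)=-s^{-1/2}\int(p-\bar p)\otimes\nabla\chi,\qquad |\nabla\chi|^2\le C\chi,
\]
so $|\nabla^2\tilde\phi(x)|\le C\nu/\sqrt s$. Also $|\nabla\tilde\phi|\le C$ and $|\nabla^3\tilde\phi|\le C/s$ everywhere. Hence
\[
\frac{u(x-sG)}{u(x)}=\e^{-\bar p\cdot G+\Delta},\qquad
|\Delta|\le C\min\big\{|G|,\ \sqrt s\,\nu|G|^2+s|G|^3\big\}.
\]
The exponential moments of $G$ yield $\log(Pu/u)\le H(x,\bar p)+C(\sqrt s\,\nu+s)$. With \eqref{eq:gain}, this proves the first claim.

The same expansion gives
\[
|\E[u(x-sG)G]|\le C(|\nabla_pH(x,\bar p)|+\sqrt s)\,u(x)\le C(g(x)+\sqrt s)\,u(x).
\]
Now $q(x-sG)=q(x)-2(x-x')\cdot G+s|G|^2$. Both $|x-x'|$ and $g(x)+\sqrt s$ are at most $C_R\sqrt{sq(x)}$, and the second claim follows.
\end{proof}

Choose $R$ with $\epsilon R^2/2\ge C_1+1$. Then $Pu\le\e^{-s}u$ wherever $g\ge R\sqrt s$. Closer to the critical set, a single step may increase $u$. The next lemma shows that near a strict saddle a bounded stretch of time decreases it. This is where $\Lambda$ appears.

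\begin{lem}\label{lem:saddle}
There is $T_0$ such that the following holds for small $s$. For every subsolution and every $x$ with $g(x)\le R\sqrt s$ and $\Lambda(x)\ge\sqrt\epsilon$, some $k\le T_0/s$ satisfies $P^ku(x)\le u(x)/2$.
\end{lem}

\begin{proof}
Suppose not. Then there are $s_j\to0$, subsolutions $\phi_j$ and such points $x^j$ with $P^ku(x^j)>u(x^j)/2$ for all $k\le j/s_j$.

\emph{Passage to a linear problem.} Along a subsequence, $x^j\to x^*$ and $\nabla f(x^j)/\sqrt{s_j}\to w_0$. Write $A,\Sigma,\Lambda$ for the values at $x^*$, and let $w(y)=w_0+Ay$. By the Arzel\`a--Ascoli theorem we may also assume that
\[
s_j^{-1}\big(\phi_j(x^j+\sqrt{s_j}\,y)-\phi_j(x^j)\big)\longrightarrow\varphi(y)
\]
locally uniformly, with $|\nabla\varphi|\le C(1+|w|)$. We have $F[E^-]\le L+E^-$ and $\Lambda\ge\epsilon$. Hence \eqref{eq:L} shows that every smooth path with $y(0)=0$ obeys
\begin{equation}\label{eq:limitsub}
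\varphi(y(T))\le\int_0^T\Big[\tfrac12|\dot y+w(y)|^2_{\Sigma^{-1}}+\Lambda-\epsilon-\epsilon|w(y)|^2\Big]\dd t.
\end{equation}
The rescaled chains $(x_{\lfloor t/s_j\rfloor}-x^j)/\sqrt{s_j}$ converge in law to the solution of
\[
\dd Y=-w(Y)\dd t+\Sigma^{1/2}\dd W,\qquad Y_0=0,
\]
by the standard diffusion approximation \cite[Section 7.4]{EK}. Let $\tilde\varphi=\varphi*\chi$. The second claim of Lemma~\ref{lem:step} shows that rescaled positions of norm above $\lambda$ contribute at most $\e^{C_RT}/\lambda^2$ to $P^ku(x^j)/u(x^j)$ for $k\le T/s_j$. We can therefore pass to the limit, and obtain
\begin{equation}\label{eq:half}
\E\,\e^{\tilde\varphi(Y_T)-\tilde\varphi(0)}\ge\tfrac12\qquad\text{for every }T\ge1.
\end{equation}

\emph{A Gaussian estimate.} Constants may now depend on the limit objects, but not on $T\ge1$. The density of $Y_T$ is $\det(2\pi\Gamma_T)^{-1/2}\e^{-S_T(y)}$. Here $S_T(y)$ is the minimum of $\int_0^T\frac12|\dot y+w|^2_{\Sigma^{-1}}\dd t$ over paths from $0$ to $y$, and
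\[
\Gamma_T=\int_0^T\e^{-tA}\Sigma\e^{-tA}\dd t\succeq c\int_0^T\e^{-2tA}\dd t,
\qquad\text{so}\qquad
(\det\Gamma_T)^{-1/2}\le C\e^{-\Lambda T}.
\]
The minimizing path solves an affine Euler--Lagrange equation with constant coefficients. So $t\mapsto w(y(T-t))$ belongs to a fixed finite-dimensional space of smooth functions. Equivalence of norms on $[0,1]$ gives $\int_0^T|w|^2\dd t\ge c|w(y(T))|^2$.

Write $y=y'+y''$ with $y''\in\ker A$ and $y'\perp\ker A$. Then $1+|w(y)|$ is comparable to $1+|y'|$, and $|\tilde\varphi-\varphi|\le C(1+|y'|)$. Applying \eqref{eq:limitsub} to the minimizing path, we find
\[
\tilde\varphi(y)-S_T(y)\le(\Lambda-\epsilon)T+C-c|y'|^2.
\]
For any fixed $C_2$, the integral of $\e^{\tilde\varphi-S_T}$ over $\{|y''|\le C_2T(1+|y'|)\}$ is thus at most $CT^d\e^{(\Lambda-\epsilon)T}$. On the complement we use
\[
\tilde\varphi(y)\le C(1+|y'|)(1+|y|),\qquad S_T(y)\ge c\,|y''+Tw_0''|^2/T.
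\]
For large $C_2$ these give $\tilde\varphi-S_T\le-c|y|^2/T$ there, so the complement contributes at most $CT^d$. Altogether $\E\,\e^{\tilde\varphi(Y_T)}\le CT^d\e^{-\epsilon T}$, which contradicts \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\sigma=\min\{k\ge0:x_k\in N\}$, and let $B_n<\infty$ be the supremum over $x$ of $u(x)^{-1}\E_x\sum_{k=0}^{n\wedge\sigma}u(x_k)$. This ratio equals $1$ on $N$. It is at most $1+\e^{-s}B_n$ where $g\ge R\sqrt s$. At every other point, the two lemmas bound it by $T_0s^{-1}\e^{C_1T_0}+B_n/2$. Hence $B_n\le C/s$ for all $n$. One more step, using $Pu\le Cu$, replaces $\sigma$ by $\tau_N$.
\end{proof}

\begin{coro}\label{cor:upper}
We have $\sup_x\E_x\tau_N\le\e^{\omega/\sqrt s}$. Moreover, let $x\in N_i$, and let $B$ be either $N_j$ or, for a well, $U_j$. Then the expected number of visits to $B$ during $[0,\tau_N]$ is at most $\exp(-c_{ij}(s)/s+\omega/\sqrt s)$.
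\end{coro}

\begin{proof}
For the first claim take $\phi=\psi\circ f$, where
\[
\psi'(t)=\min\big\{2\epsilon,\ Cs\ell\,\dist(t,f(\cC))^{-2/(1+\beta)}\big\}
\]
and $C$ is large. Lemma~\ref{lem:norm} and \eqref{eq:loj} give $H(x,\nabla\phi)\le-\psi'(f)g^2/2\le-\Theta$. So $\phi$ is a subsolution. Its oscillation is $O((s\ell)^{(1+\beta)/2})=o(\sqrt s)$, and Proposition~\ref{prop:upper} applies.

For the second claim take $\phi=V[E^-](a_i,\cdot)$, which is a subsolution by the triangle inequality. On $N$ we have $|\tilde\phi-\phi|\le Cs\ell^2$. Lemma~\ref{lem:paths}(b,c) then gives $\tilde\phi\le\omega\sqrt s$ on $N_i$, and $\tilde\phi\ge c_{ij}(s)-\omega\sqrt s$ on $B$.
\end{proof}

\subsection{The lower bound}

\begin{prop}\label{prop:lower}
For all $x,y$ there is an integer $1\le n\le s^{-3}$ such that
\[
\Prob_x(|x_n-y|\le\sqrt s\,\ell)\ge c\exp\big(-V[E^+](x,y)/s\big).
\]
\end{prop}

\begin{proof}
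We steer SGD along a nearly optimal path by a linear feedback whose extra entropy per unit time is close to $\Lambda$.

\emph{The feedback.} For $\delta>0$, the Riccati equation
\[
AQ+QA+Q\Sigma Q=\delta I
\]
has a unique positive definite solution $Q(x)$. It is smooth in $x$, and $M=A+\Sigma Q$ has its spectrum in the open right half-plane \cite{LR}. We have
\[
M^\top Q+QM=\delta I+Q\Sigma Q,\qquad
\begin{pmatrix}A&\Sigma\\ \delta I&-A\end{pmatrix}\begin{pmatrix}I\\Q\end{pmatrix}=\begin{pmatrix}I\\Q\end{pmatrix}M.
\]
The block matrix is Hamiltonian, so its spectrum is symmetric about $0$. Hence $\tr M$ is half the sum of the absolute real parts of its eigenvalues. As $\delta\to0$ this converges uniformly to $\tr|A|=\tr A+2\Lambda$. We may therefore fix $\delta$ so that
\begin{equation}\label{eq:trace}
\tfrac12\tr(\Sigma Q)\le\Lambda+\epsilon/2\quad\text{on }\T^d.
\end{equation}

\emph{The controlled chain.} Take a path $\gamma$ from $x$ to $y$ whose $E^+$-cost is within $s$ of the infimum, parametrized as in Lemma~\ref{lem:norm}. Its duration is at most $C/s$, since $E^+\ge\epsilon s$. Let it rest at $y$ for time at most $s$, so that the duration becomes $ns$ with $n\ge1$. Then $n\le s^{-3}$ and
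\[
\int_0^{ns}(L+E^+)\dd t\le V[E^+](x,y)+Cs.
\]
Work on the lift to $\R^d$, and set $\gamma_k=\gamma(ks)$, $v_k=(\gamma_{k+1}-\gamma_k)/s$ and $r_k=g(\gamma_k)+\sqrt s\,\ell$. Note that $|v_k|\le Cr_k$. Let $Q_k$ and $\Sigma_k$ be the values at $\gamma_k$, and put $M_k=M(\gamma_k)+C_3r_kI$. We have $|Q_{k+1}-Q_k|\le Csr_k$, so a large $C_3$ ensures that
\begin{equation}\label{eq:lyap}
(I-sM_k)^\top Q_{k+1}(I-sM_k)\preceq Q_k-s\big(\tfrac\delta2I+Q_k\Sigma_kQ_k\big).
\end{equation}

Let $z_k=x_k-\gamma_k$ up to the first time $\sigma$ at which $|z_k|>\sqrt s\,\ell$. Define a law $\mathbb Q$ by tilting the step at each time $k<\sigma$ so that $-G$ has mean $v_k-M_kz_k$. Later steps are not tilted. These tilts exist and have bounded parameters. Indeed, the relevant pairs $(x,v)$ lie within $o(1)$ of the fiberwise convex hull of $\{(x,\nabla_pH):H\le1\}$, which is a compact subset of $\mathcal D$.

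Under $\mathbb Q$, for $k<\sigma$,
\[
z_{k+1}=(I-sM_k)z_k+s\xi_k,\qquad z_0=0.
\]
The $\xi_k$ are martingale differences with bounded conditional exponential moments and conditional covariance $\Sigma_k+O(r_k)$. For $k\ge\sigma$, continue this recursion with $\xi_k=0$. By \eqref{eq:lyap}, a product of $j$ consecutive matrices $I-sM_k$ has norm at most $C\e^{-csj}$. Hence
\[
\E_{\mathbb Q}z_k=0,\qquad \E_{\mathbb Q}|z_k|^2\le Cs,\qquad
\E_{\mathbb Q}\e^{h\cdot z_k}\le\e^{Cs|h|^2}\quad(|h|\le c/s).
\]
A Chernoff bound gives $\mathbb Q(\sigma\le n)\le Cn\e^{-c\ell^2}$, which is smaller than every power of $s$. Telescoping $\E_{\mathbb Q}|z_k|^2_{Q_k}$ by means of \eqref{eq:lyap} also gives
\begin{equation}\label{eq:telescope}
\sum_{k<n}\E_{\mathbb Q}|Q_kz_k|^2_{\Sigma_k}\le s\sum_{k<n}\big(\tr(\Sigma_kQ_k)+Cr_k\big).
\end{equation}

\emph{The entropy.} The relative entropy of $\mathbb Q$ with respect to the law of SGD is
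\[
\mathcal H=\sum_{k<n}\E_{\mathbb Q}\big[L(\gamma_k+z_k,v_k-M_kz_k);\ k<\sigma\big].
\]
By \eqref{eq:L}, the Hessian of $L$ at $(x,-\nabla f(x))$ is the form $(z,z')\mapsto|z'+Az|^2_{\Sigma^{-1}}$. The Hessian at $(\gamma_k,v_k)$ differs from this form by $O(r_k)$. For $k<\sigma$, the integrand therefore equals
\[
L(\gamma_k,v_k)+(\text{a deterministic linear form in }z_k)+\tfrac12|Q_kz_k|^2_{\Sigma_k}+O(r_k|z_k|^2).
\]
The linear terms have mean zero, and restricting them to $\{k<\sigma\}$ changes their total by $o(1)$. Convexity of $L$ in $v$ gives
\[
L(\gamma_k,v_k)\le s^{-1}\int_{ks}^{(k+1)s}L(\gamma,\dot\gamma)\dd t+Csr_k.
\]
On the same time interval, $Csr_k\le s\epsilon/4+\Theta(\gamma)$. This is because either $g(\gamma_k)$ is below a small constant or $\Theta=s\ell$. Combining these bounds with \eqref{eq:trace} and \eqref{eq:telescope}, we get
\[
\mathcal H\le s^{-1}\int_0^{ns}(L+E^+)\dd t+o(1)\le V[E^+](x,y)/s+C.
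\]
The entropy inequality states that $\log\Prob_x(B)\ge-(\mathcal H+\log2)/\mathbb Q(B)$. Apply it to $B=\{\sigma>n\}$. Since $\mathcal H\le C/s$ and $\mathbb Q(B)\ge1-s^2$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following comparison with finite chains.

\begin{lem}[{\cite[Chapter 6, Lemmas 3.2 and 3.4]{FW}}]\label{lem:fw}
Let a Markov kernel on a disjoint union $N_1\cup\dots\cup N_m$ give $N_j$ a probability between $p_{ij}/a$ and $ap_{ij}$ from every point of $N_i$, for $i\ne j$. Here $p_{ij}>0$ and $a\ge2$. Let $Z(I)$ be the sum over $I$-forests of $\prod_{i\to j}p_{ij}$. The following hold up to factors $a^{C(m)}$. Every stationary distribution gives $N_i$ the mass $Z(\{i\})/\sum_jZ(\{j\})$. The largest expected time to hit $\bigcup_{j\in J}N_j$ from outside is $\max_{i\notin J}Z(J\cup\{i\})/Z(J)$.
\end{lem}

\paragraph{An embedded chain.} Mark each return of SGD to $N$ independently with probability $s^3$. Let $X_1,X_2,\dots$ be the positions at the marked returns. By Corollary~\ref{cor:upper}, the expected time to the next mark is at most $\e^{\omega/\sqrt s}$ from any point. We claim that
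\begin{equation}\label{eq:embedded}
\Prob_x(X_1\in N_j)=\exp\big(-c_{ij}(s)/s+\omega/\sqrt s\big)\qquad(x\in N_i,\ j\ne i).
\end{equation}

For the lower bound, apply Proposition~\ref{prop:lower} with $y=a_j$, together with Lemma~\ref{lem:paths}(b,c). The ball of radius $\sqrt s\,\ell$ about $a_j$ lies in $N_j$. Given a trajectory ending there at time $n$, the first mark falls at time $n$ with probability at least $cs^3$.

For the upper bound, let $\nu$ count the returns up to the first mark. It is geometric with mean $s^{-3}$ and independent of the trajectory. Suppose that $X_1\in N_j$. Erasing loops gives distinct indices $i=i_0,\dots,i_r=j$ and return numbers $n_1<\dots<n_r\le\nu$ such that return $n_l$ leads from $N_{i_{l-1}}$ to $N_{i_l}$. For fixed indices and return numbers, Corollary~\ref{cor:upper}, the strong Markov property and the triangle inequality bound the probability by $\exp(-c_{ij}(s)/s+\omega/\sqrt s)$. The union bound costs a factor $C\,\E\nu^m\le Cs^{-3m}$. This proves \eqref{eq:embedded}.

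\paragraph{The convergence time.} Let $\vartheta$ be the time of the first marked return in $\bigcup_{j\in J}N_j$. Lemma~\ref{lem:fw}, \eqref{eq:embedded} and the bound on the time between marks give
\[
\sup_x\E_x\vartheta=\exp(D_s/s+\omega/\sqrt s).
\]
Clearly $\tau\le\vartheta$. Conversely, start from any point of $\{f<f^\star+\eta\}$. By Proposition~\ref{prop:lower} and Lemma~\ref{lem:paths}(b,c), we have $\vartheta\le s^{-3}$ with probability at least $\e^{-\omega/\sqrt s}$. Repeating this trial yields
\[
\sup_x\E_x\vartheta\le\e^{\omega/\sqrt s}(\cT(s)+s^{-3}).
\]
Since $\cT(s)\ge1$, we conclude that $\log\cT(s)=D_s/s+\omega/\sqrt s$.

\paragraph{The stationary distribution.} The restriction of $\pi_s$ to $N$ is invariant for the return chain, and hence for $(X_k)$. Kac's formula reads
\[
\pi_s(B)=\int_N\E_x\sum_{k<\tau_N}\mathbf 1_B(x_k)\,\pi_s(\dd x).
\]
With $B=\T^d$, it gives $\pi_s(N)\ge\e^{-\omega/\sqrt s}$. Lemma~\ref{lem:fw} then gives $\pi_s(N_i)=\exp(-w_i(s)/s+\omega/\sqrt s)$. For a well we have $N_j\subset U_j$, and Corollary~\ref{cor:upper} yields
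\[
\pi_s(N_j)\le\pi_s(U_j)\le\sum_i\exp\big(-(w_i(s)+c_{ij}(s))/s+\omega/\sqrt s\big).
\]
Adding the arrow $i\to j$ to an $\{i\}$-forest and deleting the arrow out of $j$ produces a $\{j\}$-forest. So $w_i+c_{ij}\ge w_j$, and the two bounds match.

The quantities in Theorem~\ref{thm:main} do not depend on $\epsilon$, so each final $\omega$ is $o(1)$. The last assertion of the theorem is part of Lemma~\ref{lem:paths}(b).\qed

\section{Geometrizing the Second-Order Term}\label{sec:geom}

The following operation is used here and in the appendix. Given finitely many disjoint closed sets, we \emph{cut} a path at these sets as follows. Follow the path until it first meets one of them, skip to its last visit to that set, and continue in the same way. At most one piece is skipped for each set. The remaining arcs avoid all the sets, except at their endpoints.

\subsection{Motion along the critical set}

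For $x,y$ in one component of $\cC$, let $\mathsf d(x,y)$ be the infimum of $\Ag$ over paths in $\cC$ joining them.

\begin{lem}\label{lem:inner}
Let Assumption~\ref{ass:mb} hold. If $x_s\to x$ and $y_s\to y$ with $g(x_s),g(y_s)\le\sqrt s\,\ell^2$, then $V_s(x_s,y_s)/\sqrt s\to\mathsf d(x,y)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:loj} and \eqref{eq:F}, moving between $x_s$ and $x$ through $\hat x_s$ costs $o(\sqrt s)$ in either direction. So we may assume that $x_s=x$ and $y_s=y$.

Fix a small $\delta>0$. We will cut paths at the closed $\delta$-neighborhoods of the sets $\cS_i$ and of the points of $\mathcal X$. Consider two points of $\cC$ within $2\delta$ of the same $\cS_i$, or of the same point of $\mathcal X$. Between them, both $\mathsf d$ and $V_s/\sqrt s$ are at most $C\delta^\beta$.

\emph{Upper bound.} Cut a nearly $\mathsf d$-minimal path. The remaining arcs lie in $\cM$, and we may approximate them by piecewise smooth regular paths in $\cM$. Parametrize a smooth piece $z$ so that $\|\dot z\|_*=2\Lambda$, and put $q=(\Pi\Sigma\Pi)^{-1}\dot z$. Then $|q|_\Sigma^2=2\Lambda$. The vector $\Sigma q-\dot z$ is orthogonal to $\ker A$, so it equals $An$ for a smooth vector field $n$ along $z$.

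On the path $\gamma(t)=(z+\sqrt s\,n)(\sqrt s\,t)$, we have
\[
\dot\gamma+\nabla f(\gamma)=\sqrt s\,\Sigma q+O(s).
\]
By \eqref{eq:L}, $L+s\Lambda=2s\Lambda+o(s)$ along $\gamma$. Its integral is $\sqrt s\Ag(z)+o(\sqrt s)$, and correcting the endpoints costs $O(s)$. Thus $\limsup V_s(x,y)/\sqrt s\le\mathsf d(x,y)+C\delta^\beta$.

\emph{Lower bound.} Let the $s\Lambda$-cost of $\gamma$ be within $s$ of $V_s(x,y)=O(\sqrt s)$. Since $f(x)=f(y)$, \eqref{eq:F} gives $\int g\,|\dot\gamma|\dd t\le C\sqrt s$. In particular, $\gamma$ stays within $o(1)$ of $\cC$.

Cut $\gamma$. Near the remaining arcs, the nearest-point projection $\varpi$ onto $\cC$ is smooth and takes values in a compact subset of $\cM$. There $\Lambda$ is bounded below and $g$ is comparable to the distance to $\cC$. Moreover,
\[
D\varpi=\Pi+O(g),\qquad D\varpi\,\nabla f=O(g^2).
\]
Let $q$ be admissible in \eqref{eq:agmon} at the projected point. Then $p=\sqrt s\,D\varpi^\top q$ satisfies $H(\cdot,p)\le s(\Lambda+o(1))+O(\sqrt s\,g^2)$. For fixed $\epsilon>0$ and small $s$, convexity and Lemma~\ref{lem:norm} give
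\[
H\big(\cdot,(1-\epsilon)p+\epsilon\kappa\nabla f\big)\le s\Lambda.
\]
Maximizing over $q$, we obtain
\[
F[s\Lambda](\cdot,v)\ge(1-\epsilon)\sqrt s\,\|D\varpi\,v\|_*-\epsilon g|v|.
\]
Integrate along the arcs, and discard the skipped pieces, whose costs are nonnegative. This gives
\[
\liminf V_s(x,y)/\sqrt s\ge(1-\epsilon)\mathsf d(x,y)-C\epsilon-C\delta^\beta.
\]
Let $\epsilon$ and $\delta$ tend to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agmon}}

\paragraph{Lower bound and existence.} Work along a sequence that realizes the lower limit of $(c_{ij}(s)-c_{ij}(0))/\sqrt s$. Take paths from $a_i$ to $a_j$ whose $s\Lambda$-costs are within $s$ of $c_{ij}(s)$. Cut them at the parts of $\{g\le\sqrt s\,\ell^2\}$, and let the skipped pieces run from $x_s^k$ to $y_s^k$.

By Lemma~\ref{lem:paths}(a), the remaining arcs have bounded length, and their length in $\{g<r\}$ is at most $Cr^\beta+o(1)$. Along a subsequence, their number is constant, they converge uniformly to Lipschitz arcs, and $x_s^k\to x^k$, $y_s^k\to y^k$. Length in an open set is lower semicontinuous. Hence the limit arcs have zero length in $\cC$.

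Lemma~\ref{lem:loj} gives $V_0(x_s^k,y_s^k)=o(\sqrt s)$. The total $0$-cost of the remaining arcs is therefore at least $c_{ij}(0)-o(\sqrt s)$. Lemma~\ref{lem:inner} now yields
\[
c_{ij}(s)\ge c_{ij}(0)+\sqrt s\sum_k\mathsf d(x^k,y^k)-o(\sqrt s).
\]
The same total $0$-cost is at most $c_{ij}(s)+s$, which tends to $c_{ij}(0)$. The $0$-cost is lower semicontinuous, because $F[0]$ is continuous and convex in $v$. Joining the limit arcs by arbitrary Lipschitz paths in $\cC$ thus produces an instanton. Consequently $\sum_k\mathsf d(x^k,y^k)\ge K_{ij}$.

\paragraph{Upper bound.} Let $\gamma$ be an instanton. It cannot leave a component of $\cC$ and return to it. Indeed, such an excursion has positive cost by \eqref{eq:F}, and it could be replaced by a free path. So $\gamma$ consists of finitely many arcs inside $\cC$ and open arcs outside it. On the latter, \eqref{eq:dF} gives
\[
0\le\frac{F[s\Lambda]-F[0]}{\sqrt s}\le C\min\{1,\sqrt s/g\}\,|\dot\gamma|.
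\]
The integral of the right side tends to zero by dominated convergence. Applying Lemma~\ref{lem:inner} to the endpoints of the other arcs gives $c_{ij}(s)\le c_{ij}(0)+\sqrt s\Ag(\gamma)+o(\sqrt s)$.

Finally, $D_s$ and $w_i(s)$ arise from the $c_{ij}(s)$ through finitely many sums, differences and minima. Their expansions follow, and Theorem~\ref{thm:main} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:example}}

For \eqref{eq:example}, $\cS=\{a_1,a_2\}$. On the ridge, $A=\operatorname{diag}(0,-b^2/2)$. So Assumption~\ref{ass:mb} holds, with $\|v\|_*=2b|v|$.

\begin{lem}\label{lem:example}
If $b(\theta)^2<\frac23b(0)^2$, then $c_{12}(0)=2b(0)^2$ and $K_{12}=2\int_0^\theta b$.
\end{lem}

\begin{proof}
Here $H=-p\cdot\nabla f+p_1^2/8+p_2^2/2$. Consider the path that climbs $\{x=0\}$ to the ridge, follows the ridge to $x=\theta$, and descends along gradient lines through $(\theta,\pi)$ to $a_2$. The climb costs $2b(0)^2$ and the rest is free. For this path, $\Ag=2\int_0^\theta b$.

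For the converse, note that $p=t\nabla f+t'(\partial_xf,0)$ satisfies $H\le0$ whenever $t\in\{0,2\}$ and $t'\in\{0,6\}$. Write $a=b^2$ and $h=\sin^2(y/2)$. Along any path, it follows that
\[
F[0]\ge2(\dot f)_++6h\,(-\dot a)_+.
\]
Follow a path from $a_1$ to $a_2$ until $|x|$ first equals $\theta$, and let $h_0$ be the minimum of $h$ on this piece. The value of $f$ rises from $-a(0)$ to at least $-a(0)h_0$. So the cost is at least
\[
2a(0)(1-h_0)+6\int h\,(-\dot a)_+\dd t\ \ge\ 2a(0)+h_0\big(4a(0)-6a(\theta)\big).
\]
Hence $c_{12}(0)=2a(0)$. Every instanton has $h_0=0$, and therefore $\int h(-\dot a)_+\dd t=0$. So on this piece $|x|$ increases only while the path is on the ridge, up to a null set of times. This gives $\Ag\ge2\int_0^\theta b$.
\end{proof}

In part (a), $\theta=\pi/3$, and $b$ takes the values $1,\frac34,3$ at $0,\theta,\pi$. Thus $J=\{2\}$ and $D_s=c_{12}(s)$. Lemma~\ref{lem:example} applies, with $2\int_0^{\pi/3}b=\pi-3\sqrt3/4$.

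For part (b), let
\[
b_0(x)=1-\tfrac12(1-\cos x)^2(1+\cos x).
\]
This function attains its maximum $1$ quartically at $0$ and quadratically at $\pi$. Its minimum $11/27$ is nondegenerate and occurs where $\cos x=-1/3$. Put $b=b_0\circ\psi$, where $\psi$ is the odd analytic circle diffeomorphism with $\tan(\psi(x)/2)=4\tan(x/2)$. Then $\theta=2\arctan(\sqrt2/4)<0.71$.

Lemma~\ref{lem:example} and its mirror image give $c_{12}(0)=c_{21}(0)=2$ and
\[
K':=K_{21}-K_{12}=2\int_\theta^\pi b-2\int_0^\theta b\ge\tfrac{22}{27}(\pi-\theta)-2\theta>0.
\]
For small $s$, therefore, $w_1(s)=c_{21}(s)-c_{12}(s)=(K'+o(1))\sqrt s$. Theorem~\ref{thm:main} gives the claim about $\pi_s$. By Laplace's method, the integrals of $\e^{-2(f-f^\star)/s}$ over $U_1$ and $U_2$ have orders $s^{3/4}$ and $s$. Hence $\mu_s(U_1)\to1$.\qed

\section{Discussion}\label{sec:disc}

Irreversibility and manifolds of saddles together produce a term of order $s^{-1/2}$ in the logarithm of the convergence time. This term depends on the negative curvature at the saddles and on the noise along them. When minima tie at first order, it takes precedence over polynomial factors, such as those that measure flatness in a Gibbs distribution.

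Our results have several limitations. The state space is compact and the dimension is fixed. Assumption~\ref{ass:noise} excludes noise that vanishes at an interpolating solution or is confined to a subspace by a symmetry, unless further noise is injected. For an arbitrary analytic objective, Theorem~\ref{thm:main} shows that $(D_s-D_0)/\sqrt s$ is bounded, but we have proved that it converges only under Assumption~\ref{ass:mb}. Finally, the error $o(s^{-1/2})$ does not resolve polynomial prefactors. The heuristic of the introduction suggests that further powers of $s$ occur within this error, for example $s^{-1/4}$ for a ridge with profile $-y^4$. We have not proved this.

\appendix
\section{Technical Details for Sections~\ref{sec:prelim} and~\ref{sec:proof}}

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

For bounded $p$, we have
\[
c|p|^2\le H(x,p)+p\cdot\nabla f\le C|p|^2,\qquad |\nabla_pH|\le C(g+|p|).
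\]
This gives $\kappa$. It also shows that $H\le E$ implies $|p|\le C\rho_E$. Moreover, $E-H(x,\kappa\nabla f)\ge c\rho_E^2$, so $\{H(x,\cdot)\le E\}$ contains a ball of radius $c\rho_E$ about $\kappa\nabla f$. This proves \eqref{eq:F}, as well as the continuity of $F[E]$.

Suppose that $\rho_E>0$ and $H(x,p)\le E$, and put $t=(E-E')/(E-H(x,\kappa\nabla f))\in[0,1]$. By convexity, the point $(1-t)p+t\kappa\nabla f$ satisfies $H\le E'$. It lies within $Ct\rho_E$ of $p$, which proves \eqref{eq:dF}.

Now let $E>0$. Then $\nabla_pH$ does not vanish on the compact set $\{H=E\}$. At the maximizer $p$ defining $F[E](x,v)$, it is a positive multiple of $v$. Reparametrize so that $\dot\gamma=\nabla_pH$. Then $F[E]=p\cdot\dot\gamma=L+E$ and $|\dot\gamma|\le C\rho_E$.

In general $F[E]\le L+E$, so $V[s\Lambda]\le V_s$. For the reverse inequality, reparametrize a fixed path for $E=s\Lambda+\delta$, and let $\delta\to0$ using \eqref{eq:dF}.\qed

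\subsection{Proof of Lemma~\ref{lem:paths}}\label{app:paths}

All the energies involved satisfy $\rho_E\le C(g+\sqrt s)$.

\paragraph{Part (a).} Let $\sqrt s\le r\le r_0$, and let $x,y$ be the first and last points of $\gamma$ in one part of $\{g\le r\}$. Passing through $\hat x$ and $\hat y$ shows that $V[E](x,y)\le C(r^{1+\beta}+\sqrt s)$. The piece of $\gamma$ from $x$ to $y$ costs at most $\sqrt s$ more than $V[E](x,y)$. Apply \eqref{eq:F} and \eqref{eq:loj} to this piece, and sum over the parts. We get
\begin{equation}\label{eq:localcost}
\int_{\{g(\gamma)\le r\}}\rho_E\,|\dot\gamma|\dd t\le C(r^{1+\beta}+\sqrt s).
\end{equation}
For $r>r_0$, this follows by applying \eqref{eq:F} to the whole path. The length in $\{r/2\le g\le r\}$ is thus at most $C(r^\beta+\sqrt s/r)$. Summing over dyadic values of $r$ proves (a).

\paragraph{Part (b).} We first show that
\begin{equation}\label{eq:Ni}
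-\omega\sqrt s\le V[E^-](x,y)\le V[E^+](x,y)\le\omega\sqrt s\qquad(x,y\in N_i).
\end{equation}
The lower bound follows from \eqref{eq:F} and \eqref{eq:loj}. For the upper bound, move from $x$ to $\hat x$ at cost $o(\sqrt s)$. Continue inside $\cC$ to $\cS_i$ along a path of length $\omega$. Cross $\cS_i$, where $\rho_{E^+}=\sqrt{\epsilon s}$, and reach $y$ in the same way.

Now take a path whose $E^-$-cost is within $s$ of the infimum, and cut it at the sets $N_i$. By \eqref{eq:Ni}, each skipped piece can be replaced by a path whose $E^+$-cost exceeds the $E^-$-cost of the piece by at most $\omega\sqrt s$. On the remaining arcs, \eqref{eq:dF} gives
\[
F[E^+]-F[E^-]\le C(s\epsilon+\Theta)|\dot\gamma|/\rho_{E^-}.
\]
Where $g\ge\sqrt s\,\ell^2$, the right side is at most $C\sqrt s\,|\dot\gamma|/\ell$, and the length is bounded by (a). Elsewhere on these arcs $\Lambda\ge\sqrt\epsilon$, so $\rho_{E^-}^2\ge(g^2+s\sqrt\epsilon)/2$. There the right side is at most $C\sqrt\epsilon\,\rho_{E^-}|\dot\gamma|$, whose integral is at most $C\sqrt{\epsilon s}$ by \eqref{eq:localcost}. Hence $V[E^+]\le V[E^-]+\omega\sqrt s$.

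To compare $V_s$ with $V_0$, take a path whose $0$-cost is within $s$ of the infimum, and cut it at the parts of $\{g\le\sqrt s\}$. Each skipped piece has nonnegative cost and can be replaced by a path of $s\Lambda$-cost at most $C\sqrt s$. The remaining arcs have bounded length, and $F[s\Lambda]-F[0]\le C\sqrt s\,|v|$. Thus $V_s\le V_0+C\sqrt s$. The other inequalities follow from monotonicity in $E$.

\paragraph{Part (c).} The first claim follows from \eqref{eq:Ni}. For the second, note that $x$ lies in the neighborhood of the well defined with $2\eta$. Follow the gradient flow from $x$ until $g\le\sqrt s\,\ell^2$. The flow stays in that neighborhood, so it stops in $N_i$.

Since $H\ge-p\cdot\nabla f$, this path has $0$-cost zero. By (a), its length is bounded. By \eqref{eq:dF}, its $s\Lambda$-cost is at most $C\sqrt s/\ell^2$. The first claim now completes the proof.\qed

\end{document}
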